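\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\Kf}{\mathit{Kf}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ax}{\mathbb{LKVF}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\kn}{\vartriangleright}
\newcommand{\ax}[1]{\texttt{#1}}
\DeclareMathOperator{\Sg}{Sg}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Cert}{Cert}

\title{Epistemic Logic of Functional Dependency\\ with Shared and Known Function Domains}
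\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ding's epistemic logic of functional dependency, each agent has a domain of functions with which she may explain one variable by others. Ding axiomatized the multiagent logic of unrelated domains, and left open the cases in which the agents know one another's domains or share a single one. We consider every pattern of assumptions of the forms ``the domain of $j$ is included in that of $k$'' and ``$i$ knows the domain of $j$'', on a countable set of at least two agents. For each pattern we give a sound and strongly complete axiomatization in the original language, provided that the set of values is infinite and no smaller than the set of variables. With at least two variables, this proviso is necessary once some agent knows another's domain. For unrelated domains and $n\ge1$ variables, we lower Ding's requirement of $2n$ values to the optimal $n+1$. For a fixed finite set of agents and a countably infinite set of variables, we determine which patterns admit axioms of bounded modal depth, and we show that satisfiability is NEXPTIME-complete if some agent knows or shares another's domain and PSPACE-complete otherwise.
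\end{abstract}

\section{Introduction}

The logic of knowing a value goes back to Plaza \cite{Plaza}. Since the axiomatizations of Wang and Fan \cite{WF13,WF14} it has been a central example in the study of knowledge beyond ``knowing that'' \cite{Wsurvey}. Knowledge of dependencies between values was added by Baltag \cite{Baltag} and by van Eijck, Gattinger and Wang \cite{EGW}. There, as in dependence logic \cite{Vaananen} and in the later logic of Baltag and van Benthem \cite{BvB}, $d$ depends on $c$ when agreement on $c$ forces agreement on $d$. Recent extensions of knowing-value logic treat data exchange \cite{BS} and successor arithmetic \cite{HWang}. Their languages can name particular functions, but do not quantify over a restricted stock of them.

Such quantification is the distinctive feature of Ding's logic \cite{Ding}, on which this paper builds. The formula $\Kf_i(C,d)$ says that some one function in the \emph{function domain} of agent $i$ computes $d$ from the variables in $C$ at all the worlds she considers possible. Ding's multiagent theorem axiomatizes this operator, together with $K_i$ and the knowing-value operator $\Kv_i$, when the domains of different agents are unrelated. In the last section of \cite{Ding} he exhibits new validities that arise when an agent knows another's domain, and when all agents have the same domain. He leaves both axiomatization problems open, and we know of no later solution to either.

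Both assumptions are natural in information security, where the available operations are usually public. Suppose that all parties use the same operations. A sender $1$ knows how a packet $e$ is obtained from a message $c$, a relay $2$ knows how the output $d$ is obtained from $e$, and an auditor $3$ sees $c$ and $d$. Then the auditor has an explanation of $d$ by $c$, although she may know nothing about $e$:
\begin{equation}\label{eq:relay}
\Kf_1(c,e)\land\Kf_2(e,d)\land\Kv_3(c)\land\Kv_3(d)\to\Kf_3(c,d).
\end{equation}
On the other hand, $K_3\Kf_1(c,d)\land\Kv_3(d)$ does not imply $\Kf_3(c,d)$, since the sender may use different functions at different worlds.

These examples show what a completeness proof has to control. With unrelated domains, each information cell can be given a function domain made to measure. With related domains, a function introduced as a witness in one cell becomes available in others, where it can be composed with further witnesses. We describe the compositions that cannot be avoided by formulas called \emph{certificates}, and build models in which no other composition explains anything.

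We treat the two open cases as instances of an arbitrary \emph{pattern}, which says whose domain is included in whose, and who knows whose domain. The set of agents is countable and has at least two members. Writing $\BQ$ for the set of variables and $\BG$ for the set of values, the results are as follows.
\begin{itemize}
\item For every pattern, Ding's system together with one explicitly generated family of interaction axioms is sound and strongly complete when $|\BG|\ge|\BQ|+\aleph_0$ (Theorem \ref{thm:main}). This solves both open problems.
\item For finitely many agents and $|\BQ|\ge3$, we characterize the patterns that have axioms of bounded modal depth (Theorem \ref{thm:depth}). Three agents who know one another's domains have no such axioms.
\item The bound on $\BG$ is exact if $|\BQ|\ge2$ and some agent knows another's domain. In Ding's own setting the exact bound is $|\BQ|+1$, in place of his $2|\BQ|$ (Theorem \ref{thm:values}).
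\item For a fixed pattern on finitely many agents and countably infinite $\BQ$, the finite model property holds. Satisfiability is NEXPTIME-complete if some agent knows or shares another's domain, and PSPACE-complete otherwise (Theorem \ref{thm:complexity}).
\end{itemize}

Several tools are borrowed. The treatment of $\Kf_i$ as a closure operator comes from \cite{Ding} and rests on Armstrong's axioms \cite{Armstrong}. Unravelling a syntactic model and then identifying values along the tree is an established method; see \cite{BvB,BS,HWang}. Our rule for moving a dependency through known values is related in spirit to the Gateway axiom of More and Naumov \cite{MN}. Excluding a function from a clone by an invariant relation is standard in universal algebra.

Section \ref{sec:prelim} introduces patterns and the axioms, and Section \ref{sec:complete} proves completeness. Sections \ref{sec:depth}, \ref{sec:values} and \ref{sec:complexity} deal with modal depth, the number of values and complexity. We close with some remaining questions.

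\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax and Semantics}

Fix a countably infinite set $\BP$ of propositional letters, a nonempty linearly ordered set $\BQ$ of variables, and a finite or countably infinite set $\BA$ of at least two agents.

\begin{definition}[Syntax]
The formulas are given by
\[
\phi::=\top\mid p\mid\Kv_i(d)\mid\Kf_i(C,d)\mid\lnot\phi\mid(\phi\land\phi)\mid K_i\phi,
\]
where $p\in\BP$, $i\in\BA$, $d\in\BQ$, and $C$ is a finite, possibly empty, subset of $\BQ$.
\end{definition}

The letters $C,D$ always denote finite sets of variables. We write $\hK_i$ for $\lnot K_i\lnot$, $\Kv_i(C)$ for $\bigwedge_{c\in C}\Kv_i(c)$, and $\Kf_i(c,d)$ for $\Kf_i(\{c\},d)$. The formulas $\Kv_i(d)$ and $\Kf_i(C,d)$ are the \emph{$i$-atoms}. An \emph{atom} is a letter or an $i$-atom for some $i$. The \emph{depth} of a formula is the nesting depth of the operators $K_i$, so atoms have depth $0$.

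A \emph{clone} on a nonempty set $\BG$ is a set of finitary operations that contains the projections and is closed under composition. Nullary operations are allowed, and composition includes the addition of dummy arguments. This is Ding's condition on function domains. For a set $H$ of operations and $Z\subseteq\BG$, let $\Sg_H(Z)$ be the least superset of $Z$ closed under $H$. If $H$ is a clone, then $\Sg_H(\{z_1,\dots,z_n\})$ consists of the elements $f(z_1,\dots,z_n)$ with $f\in H$ of arity $n$.

\begin{definition}[Semantics]
A \emph{model over $\BG$} is a tuple $\M=\langle W,(\sim_i)_{i\in\BA},U,V,(\BF_i)_{i\in\BA}\rangle$. Here each $\sim_i$ is an equivalence relation on $W$, $U:W\times\BP\to\{0,1\}$, and $V:W\times\BQ\to\BG$. Each $\BF_i(w)$ is a clone on $\BG$, and $\BF_i(w)=\BF_i(u)$ whenever $w\sim_i u$.

Write $V(w,C)$ for the tuple of values of $C$ at $w$; as an argument of $\Sg$ it denotes the set of these values. An operation $f$ \emph{fits $(C,d)$ at $w$} if $f(V(w,C))=V(w,d)$. Letters, connectives and $K_i$ are interpreted as usual, and
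\[
\begin{array}{lcl}
\M,w\vDash\Kv_i(d)&\Leftrightarrow&V(u,d)=V(w,d)\text{ for all }u\sim_i w,\\
\M,w\vDash\Kf_i(C,d)&\Leftrightarrow&\text{some }f\in\BF_i(w)\text{ fits }(C,d)\text{ at all }u\sim_i w.
\end{array}
\]
\end{definition}

\begin{definition}[Pattern]
A \emph{pattern} $\Pi$ consists of a preorder $\preceq$ and a reflexive relation $\kn$ on $\BA$. We write $j\approx k$ if $j\preceq k\preceq j$, and require that $i\kn j\approx k$ imply $i\kn k$. A model is a \emph{$\Pi$-model} if, for all worlds $w,u$,
\begin{itemize}
\item $\BF_j(w)\subseteq\BF_k(w)$ whenever $j\preceq k$;
\item $\BF_j(w)=\BF_j(u)$ whenever $i\kn j$ and $w\sim_i u$.
\end{itemize}
\end{definition}

So $i\kn j$ says that $i$ knows the domain of $j$. The requirement linking $\kn$ to $\approx$ is harmless, since closing $\kn$ under it does not change the models. It implies that agents who share a domain know each other's domains. In particular, if $\kn$ is the identity, then $\preceq$ is antisymmetric.

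Ding's theorem concerns the \emph{independent} pattern, in which both relations are the identity. His first open case is given by the patterns in which $\preceq$ is the identity; we call the one with $\kn$ total the \emph{public} pattern. His second is the \emph{shared} pattern, in which both relations are total. In a model of the shared pattern, all agents have one and the same clone throughout each connected component, and truth at a world depends only on its component. Conversely, a model with a single clone is a $\Pi$-model for every $\Pi$.

From now on $\Pi$ is a fixed pattern. A system \emph{axiomatizes $\Pi$ over $\BG$} if it is sound and every consistent set of formulas is satisfied in a $\Pi$-model over $\BG$. When $\BG$ is not mentioned, validity and satisfiability refer to all $\Pi$-models.

\subsection{Axiom System and Soundness}

Ding's system $\Ax_m$ consists of multiagent S5, with modus ponens and necessitation, the axioms $\alpha\to K_i\alpha$ and $\lnot\alpha\to K_i\lnot\alpha$ for all $i$-atoms $\alpha$, and
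\[
\begin{array}{ll}
\ax{PROJ}&\Kf_i(C,c)\quad\text{for }c\in C,\\
\ax{TRAN}&\big(\bigwedge_{e\in D}\Kf_i(C,e)\big)\land\Kf_i(D,d)\to\Kf_i(C,d),\\
\ax{VF}&\Kv_i(C)\land\Kf_i(C,d)\to\Kv_i(d).
\end{array}
\]
It is sound for all models \cite{Ding}.

To state the interaction axioms, we must record which functions remain available when we move along $\sim_i$. Let $\dn$ denote downward closure under $\preceq$, and let $S$ range over the downward closed sets of agents. Put
\[
S/i=\dn\{j\in S\mid i\kn j\}.
\]
This operation is monotone in $S$ and satisfies
\begin{equation}\label{eq:slash}
S/i\subseteq S,\qquad (S/i)/i=S/i,\qquad i\in S\Leftrightarrow i\in S/i,\qquad (\dn j)/i=\dn j\ \text{ if }i\kn j.
\end{equation}
A certificate for $(S,C,d)$ will guarantee that the actual value of $d$ can be computed from the actual values of $C$ by combining functions of the agents in $S$.

\begin{definition}[Certificates]
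The sets $\Cert(S,C,d)$ are the least sets of formulas such that:
\begin{enumerate}
\item[(C1)] $\top\in\Cert(S,C,d)$ if $d\in C$;
\item[(C2)] $\Kf_j(C,d)\in\Cert(S,C,d)$ if $j\in S$;
\item[(C3)] if $\delta\in\Cert(S,D,d)$ and $\delta_e\in\Cert(S,C,e)$ for all $e\in D$, then $\delta\land\bigwedge_{e\in D}\delta_e\in\Cert(S,C,d)$;
\item[(C4)] if $\delta\in\Cert(S/i,C,d)$, then $\Kv_i(C\cup\{d\})\land\hK_i\delta\in\Cert(S,C,d)$.
\end{enumerate}
An application of (C4) is a \emph{transfer for $i$}. The system $\Ax_\Pi$ extends $\Ax_m$ by
\[
\ax{CERT}\qquad\delta\land\Kv_j(C\cup\{d\})\to\Kf_j(C,d)\qquad\text{for }\delta\in\Cert(\dn j,C,d).
\]
\end{definition}

Up to the order of conjuncts, \eqref{eq:relay} is an instance for the shared pattern. If $i\kn j$, another instance is
\[
\Kv_i(\{c,d\})\land\hK_i\Kf_j(c,d)\land\Kv_j(\{c,d\})\to\Kf_j(c,d),
\]
from which the validity that Ding gives for known domains follows in $\Ax_m$.

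\begin{proposition}\label{prop:sound}
$\Ax_\Pi$ is sound for $\Pi$-models.
\end{proposition}

\begin{proof}
Let $\BF_S(w)=\bigcup_{j\in S}\BF_j(w)$. We show by induction that if $\delta\in\Cert(S,C,d)$ is true at $w$, then $V(w,d)\in\Sg_{\BF_S(w)}(V(w,C))$. The cases (C1)--(C3) are immediate. In case (C4), the induction hypothesis gives $u\sim_i w$ with $V(u,d)\in\Sg_{\BF_{S/i}(u)}(V(u,C))$. The values of $C\cup\{d\}$ agree at $u$ and $w$, and
\[
\BF_{S/i}(u)=\bigcup_{j\in S,\ i\kn j}\BF_j(u)=\bigcup_{j\in S,\ i\kn j}\BF_j(w)\subseteq\BF_S(w).
\]
This completes the induction.

Now let the antecedent of \ax{CERT} hold at $w$. Since $\BF_{\dn j}(w)=\BF_j(w)$ is a clone, one of its members fits $(C,d)$ at $w$. By $\Kv_j(C\cup\{d\})$, it fits at all $u\sim_j w$.
\end{proof}

\section{Arbitrary Patterns of Function Domains}\label{sec:complete}

We first satisfy a consistent set in a tree whose atoms are mere labels. We then supply values and functions that make the labels correct.

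\subsection{Premodels and Trees}

\begin{definition}[Premodel]
A \emph{premodel} is a tuple $\langle W,(\sim_i)_{i\in\BA},L\rangle$, where each $\sim_i$ is an equivalence relation and each $L(w)$ is a set of atoms. Truth, written $w\Vdash\phi$, is defined by reading the atoms off $L$. We require that $L(w)$ and $L(u)$ contain the same $i$-atoms when $w\sim_i u$, and that \ax{VF} be true everywhere. A premodel is \emph{coherent} if \ax{PROJ}, \ax{TRAN} and \ax{CERT} are also true everywhere.
\end{definition}

All theorems of $\Ax_\Pi$ are true throughout a coherent premodel. For a world $w$ of any premodel and $X\subseteq\BQ$, define
\[
\cl^S_w(X)=\{d\mid w\Vdash\delta\text{ for some }C\subseteq X\text{ and }\delta\in\Cert(S,C,d)\}.
\]
By (C1) and (C3), a true certificate for $(S,C,d)$ yields one for $(S,D,d)$ whenever $C\subseteq D$. The same two rules then show that $\cl^S_w$ is a closure operator.

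An \emph{$i$-cell} is a $\sim_i$-class tagged with the agent $i$. For an $i$-cell $E$, let $N_E$ be the set of variables $c$ such that $\Kv_i(c)$ labels the worlds of $E$. Rule (C4) gives
\begin{equation}\label{eq:transfer}
\cl^{S/i}_u(X)\cap N_E\subseteq\cl^S_w(X)\qquad\text{for }w,u\in E\text{ and }X\subseteq N_E.
\end{equation}

Consider the bipartite graph that joins each world to the cells containing it. If this graph is a tree, we speak of a \emph{tree premodel}. Paths are always taken in this graph. The \emph{distance} between two worlds is the number of cells on the path between them. The \emph{word} of a path is the sequence of the agents of its cells, endpoints included. For a word $\sigma=i_1\cdots i_r$, put $S/\sigma=(\cdots(S/i_1)\cdots)/i_r$.

\begin{proposition}\label{prop:unravel}
Every $\Ax_\Pi$-consistent set is true at the root of a coherent tree premodel which has at most $|\BQ|+\aleph_0$ worlds, and in which every cell has at least two worlds.
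\end{proposition}

\begin{proof}
Take the maximal consistent sets as worlds, and label each with its atoms. Let $\sim_i$ relate the sets that contain the same formulas $K_i\psi$. Related sets contain the same $i$-atoms $\alpha$, because $\alpha\leftrightarrow K_i\alpha$ is provable. By the usual argument for S5, truth coincides with membership. So this \emph{canonical premodel} is coherent, and the given set is true at one of its worlds $w$.

We build a tree together with a map $h$ into this premodel, starting with a root mapped to $w$. For each node $t$ and each agent $i$ such that $t$ is not itself an $i$-child, give $t$ the following \emph{$i$-children}:
\begin{itemize}
\item one child mapped to $h(t)$;
\item for each formula $K_i\psi$ false at $h(t)$, one child mapped to a world $u\sim_i h(t)$ at which $\psi$ is false.
\end{itemize}
The node $t$ and its $i$-children form an $i$-cell. Put $L(t)=L(h(t))$. This is a tree premodel of the required size, and induction on formulas shows that $t$ and $h(t)$ satisfy the same formulas. In particular, the tree is coherent.
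\end{proof}

\subsection{Values and Function Domains on a Tree}

We identify values only where the labels force us to. Each positive $\Kf$ label receives its own witness, which returns an error value $*$ on all inputs for which it was not designed.

\begin{definition}[The model of a tree]\label{def:model}
Let $\T$ be a tree premodel. Identify the pairs $(t,c)$ and $(u,c')$ in $W\times\BQ$ if $c=c'$ and $c\in N_E$ for every cell $E$ on the path from $t$ to $u$. This is an equivalence relation. Let $V(t,c)$ be the class of $(t,c)$, and let $\BG$ be any set containing these classes and a further element $*$.

For each $i$-cell $E$ and each atom $\Kf_i(C,d)$ labelling its worlds, define the \emph{generator} $g_{E,C,d}:\BG^{|C|}\to\BG$ by
\[
g_{E,C,d}(\bar z)=\begin{cases}V(t,d)&\text{if }\bar z=V(t,C)\text{ with }t\in E,\\ *&\text{otherwise.}\end{cases}
\]
An $i$-cell $E$ is \emph{$S$-visible} from a world $t$ if $i\in S/\sigma$, where $\sigma$ is the word of the path from $t$ to $E$. Let $H_S(t)$ be the set of generators of the cells that are $S$-visible from $t$, and let $\BF_j(t)$ be the clone generated by $H_{\dn j}(t)$. The model $\M(\T)$ has the worlds, relations and letters of $\T$, together with these values and clones.
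\end{definition}

For distinct worlds $t,u$ of a cell $E$ we have
\begin{equation}\label{eq:values}
V(t,c)=V(u,c)\quad\Leftrightarrow\quad c\in N_E.
\end{equation}
Hence the generators are well defined: if $V(t,C)=V(u,C)$ for such $t,u$, then $C\subseteq N_E$, and $d\in N_E$ by \ax{VF}.

\begin{proposition}\label{prop:easy}
For every tree premodel $\T$:
\begin{enumerate}
\item $\M(\T)$ is a $\Pi$-model;
\item if $\Kf_j(C,d)\in L(t)$, then $\M(\T),t\vDash\Kf_j(C,d)$;
\item if the $j$-cell of $t$ has at least two worlds, then $\M(\T),t\vDash\Kv_j(d)$ if and only if $\Kv_j(d)\in L(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
$H_S(t)$ is monotone in $S$, so $j\preceq k$ implies $\BF_j(t)\subseteq\BF_k(t)$. Let $i\kn j$ and $t\sim_i u$. The words of the paths from $t$ and from $u$ to a given cell are equal or differ by an initial $i$. As $(\dn j)/i=\dn j$, the same cells are $\dn j$-visible from both worlds, so $\BF_j(t)=\BF_j(u)$. This proves the first part, including the case $i=j$ required of all models. The second part holds because the $j$-cell of $t$ is $\dn j$-visible from $t$. The third follows from \eqref{eq:values}.
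\end{proof}

It remains to exclude unwanted dependencies. We first show that every computation at a single world has a certificate, however far its intermediate values stray through the tree.

\begin{proposition}\label{prop:one}
Let $t$ be a world of a tree premodel and let $X\subseteq\BQ$. If $V(t,d)\in\Sg_{H_S(t)}(V(t,X))$, then $d\in\cl^S_t(X)$.
\end{proposition}

\begin{proof}
For each world $u$, let $S_u=S/\sigma$, where $\sigma$ is the word of the path from $t$ to $u$. We define a $\cl^{S_u}_u$-closed set $X_u$ by recursion on the distance from $t$. Put $X_t=\cl^S_t(X)$. If the path from $t$ to $u$ ends with $p,E,u$, where $E$ is an $i$-cell, put
\[
X_u=\cl^{S_u}_u(X_p\cap N_E).
\]
Here $S_u=S_p/i$, so \eqref{eq:transfer} gives $X_u\cap N_E\subseteq\cl^{S_p}_p(X_p\cap N_E)\subseteq X_p$. Hence $X_u\cap N_E=X_p\cap N_E$. Thus the sets attached to the worlds of any cell $E$ agree on $N_E$. By the definition of $V$, whether $c\in X_u$ therefore depends only on the value $V(u,c)$. In other words, the set
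\[
Z=\{*\}\cup\{V(u,c)\mid u\in W,\ c\in X_u\}
\]
satisfies $V(u,c)\in Z\Leftrightarrow c\in X_u$ for all $u$ and $c$.

We claim that $Z$ is closed under each $g_{E,D,e}\in H_S(t)$. Let $i$ be the agent of $E$, and let $p$ be the world of $E$ nearest to $t$. Visibility means that $i\in S_p/i$, so $i\in S_u$ for all $u\in E$. On arguments from $Z$, the generator returns either $*$, or a value $V(u,e)$ with $u\in E$ and $D\subseteq X_u$. In the latter case $e\in X_u$ by (C2). This proves the claim.

Since $Z$ contains the values of $X$ at $t$, it contains $V(t,d)$. So $d\in X_t$.
\end{proof}

A computation at each world of a cell need not give a function that works throughout the cell. The next proposition shows that any two worlds of the cell detect the difference. This is where $*$ and \ax{CERT} are needed.

\begin{proposition}\label{prop:two}
Let $u,u'$ be distinct worlds of a $j$-cell $E$ in a coherent tree premodel. If some $f\in\BF_j(u)$ fits $(C,d)$ at both $u$ and $u'$, then $\Kf_j(C,d)\in L(u)$.
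\end{proposition}

\begin{proof}
Let $Y=\{e\mid\Kf_j(C,e)\in L(u)\}$. By \ax{PROJ}, $C\subseteq Y$. By \ax{TRAN}, if $D\subseteq Y$ and $\Kf_j(D,e)\in L(u)$, then $e\in Y$. Put
\[
H=H_{\dn j}(u),\qquad Z=\Sg_H(V(u,Y\cap N_E)),\qquad \pi(e)=(V(u,e),V(u',e)),
\]
and consider the relation
\[
R=\{\pi(e)\mid e\in Y\setminus N_E\}\ \cup\ \{(z,z)\mid z\in Z\}\ \cup\ \{(z,z')\in\BG^2\mid z=*\text{ or }z'=*\}.
\]

We first show that
\begin{equation}\label{eq:R}
\pi(e)\in R\quad\Leftrightarrow\quad e\in Y.
\end{equation}
The direction from right to left is clear. For the converse, note that $\pi$ is injective and that $\pi(e)$ never contains $*$. So we need only consider the case in which $\pi(e)=(z,z)$ with $z\in Z$. Then $e\in N_E$ by \eqref{eq:values}. By Proposition \ref{prop:one}, a certificate in $\Cert(\dn j,D,e)$ is true at $u$ for some $D\subseteq Y\cap N_E$. Now \ax{CERT} gives $\Kf_j(D,e)\in L(u)$, so $e\in Y$.

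Next we show that $R$ is closed under each $g_{E',D,e}\in H$, applied coordinatewise. Take arguments in $R$. We may assume that the result does not contain $*$. Then there are $s,s'\in E'$ such that the arguments are the pairs $(V(s,c),V(s',c))$ for $c\in D$, and the result is $(V(s,e),V(s',e))$. In particular, no argument contains $*$. There are two cases.
\begin{itemize}
\item Every argument has the form $(z,z)$ with $z\in Z$. This includes the case $D=\emptyset$. The result then has the same form, since $Z$ is closed under $H$.
\item Some argument is $\pi(c)$ with $c\notin N_E$. Then $V(s,c)=V(u,c)$ and $V(s',c)=V(u',c)$, so the paths from $u$ to $s$ and from $s'$ to $u'$ both avoid $E$. If $E'\ne E$, joining them through $E'$ gives a walk from $u$ to $u'$ that avoids $E$, which is impossible in a tree. So $E'=E$, and \eqref{eq:values} gives $s=u$ and $s'=u'$. The arguments are thus the $\pi$-images of the members of $D$, and $D\subseteq Y$ by \eqref{eq:R}. Since the generator belongs to $E$, we have $\Kf_j(D,e)\in L(u)$. Hence $e\in Y$, and the result $\pi(e)$ is in $R$.
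\end{itemize}
It follows that $R$ is closed under the clone $\BF_j(u)$. As $\pi(c)\in R$ for all $c\in C$, applying $f$ gives $\pi(d)\in R$. So $d\in Y$ by \eqref{eq:R}.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $\T$ be a coherent tree premodel in which every cell has at least two worlds. Then $\M(\T),t\vDash\phi$ if and only if $t\Vdash\phi$.
\end{lemma}

\begin{proof}
Propositions \ref{prop:easy} and \ref{prop:two} cover the atoms. The clauses for the connectives and for $K_i$ are the same on both sides.
\end{proof}

The tree of Proposition \ref{prop:unravel} uses at most $|\BQ|+\aleph_0$ values, including $*$. Together with Proposition \ref{prop:sound}, this proves the main result.

\begin{theorem}\label{thm:main}
For every pattern $\Pi$ and every $\BG$ with $|\BG|\ge|\BQ|+\aleph_0$, the system $\Ax_\Pi$ axiomatizes $\Pi$ over $\BG$.
\end{theorem}

For single formulas and the shared pattern, the function domain can even be fixed in advance, as it is in Ding's single-agent theorems.

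\begin{corollary}
Let $\Pi$ be the shared pattern, $\BQ$ countable and $\BG$ countably infinite. There is a clone $\BF$ on $\BG$ such that the theorems of $\Ax_\Pi$ are exactly the formulas valid in the models with $\BF_i(w)=\BF$ for all $i$ and $w$.
\end{corollary}

\begin{proof}
For each of the countably many consistent formulas, take a tree from Proposition \ref{prop:unravel}. Place the values of these trees disjointly in $\BG$, with a common $*$, and let $\BF$ be generated by all their generators. A generator returns a value of the tree $\T$ only if it belongs to $\T$ and all its arguments are values of $\T$. By induction, a term that returns a value of $\T$ contains only generators of $\T$. In the shared pattern all these generators belong to the clone of $\M(\T)$. So replacing that clone by $\BF$ changes no truth value.
\end{proof}

\section{Axioms of Bounded Depth}\label{sec:depth}

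The instances of \ax{CERT} have unbounded depth. We now determine when this is unavoidable. Regard each certificate as given with its derivation by (C1)--(C4). A transfer is \emph{outermost} if it does not lie within the premise of another transfer. A certificate is \emph{reduced} if each of its transfers, say for $i$ with premise $\delta\in\Cert(S/i,C,d)$, satisfies two conditions: $S/i\notin\{\emptyset,\dn i\}$, and $\delta$ has no outermost transfer for $i$.

\begin{proposition}\label{prop:reduced}
Over $\Ax_m$, the instances of \ax{CERT} with reduced certificates imply all the others.
\end{proposition}

\begin{proof}
Work in the canonical premodel of the system that has only the reduced instances. It suffices to show that if a member of $\Cert(S,C,d)$ is true at $w$, then so is a reduced member. For then every instance of \ax{CERT} belongs to every maximal consistent set.

We use induction on the certificate. Only (C4) needs attention. Let $E$ be the $i$-cell of $w$, let $C\cup\{d\}\subseteq N_E$, and let a reduced $\delta\in\Cert(S/i,C,d)$ be true at $u\in E$. If $S/i=\emptyset$, then $\delta$ uses only (C1) and (C3), so $d\in C$ and (C1) applies. If $S/i=\dn i$, then a reduced instance of \ax{CERT} gives $\Kf_i(C,d)$ at $u$, and hence at $w$. As $i\in S$, (C2) applies.

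Suppose that neither holds. The certificate $\delta$ derives $d$ from $C$ by chaining finitely many \emph{steps} $D\to e$, namely its outermost transfers and its uses of (C2) outside all transfers. Each step has a reduced certificate in $\Cert(S/i,D,e)$ that is true at $u$. Let $X$ be the set of $e\in N_E$ for which a reduced member of $\Cert(S,C,e)$ is true at $w$. Then $C\subseteq X$. Let $X'$ be the closure of $X$ under those steps that are not transfers for $i$.

If $e\in X'\cap N_E$, then for some $D\subseteq X$ there is a reduced member of $\Cert(S/i,D,e)$ that is true at $u$ and has no outermost transfer for $i$. Applying (C4) and then (C3) shows that $e\in X$. Thus $X'\cap N_E=X$.

Now let $D\to e$ be a step that is a transfer for $i$, with $D\subseteq X'$. Then $D\cup\{e\}\subseteq N_E$, so $D\subseteq X$. The certificate of this step is true throughout $E$, and it is a reduced member of $\Cert(S,D,e)$ because $(S/i)/i=S/i$. So $e\in X$ by (C3). Hence $X'$ is closed under all steps, and $d\in X'\cap N_E=X$.
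\end{proof}

In the independent and the shared pattern, $(\dn j)/i$ is always $\emptyset$ or $\dn i$, so no transfers are needed. In the independent pattern, the remaining instances follow from \ax{PROJ} and \ax{TRAN}, and $\Ax_\Pi$ is just $\Ax_m$. In the shared pattern, they amount to the following generalization of \eqref{eq:relay}:
\[
\ax{CHAIN}\qquad\Big(\bigwedge_{r=1}^n\Kf_{i_r}(C\cup\{e_1,\dots,e_{r-1}\},e_r)\Big)\land\Kv_j(C\cup\{e_n\})\to\Kf_j(C,e_n).
\]
Indeed, we can list the steps of a transfer-free certificate in the order of their use, and enlarge their premises by \ax{PROJ} and \ax{TRAN}.

Say that $\Pi$ \emph{has axioms of bounded depth} if its validities are generated from some set of formulas of bounded depth by modus ponens, necessitation, and substitution of formulas for propositional letters.

\begin{theorem}\label{thm:depth}
Let $\BA$ be finite and $|\BQ|\ge3$. Then $\Pi$ has axioms of bounded depth if and only if neither of the following holds:
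\begin{enumerate}
\item[(a)] there are agents $j$ and $i\ne i'$ with $i\kn j$, $i'\kn j$, $i\not\approx j$ and $i'\not\approx j$;
\item[(b)] there are $\preceq$-incomparable agents $i,i'$ with $i\kn i'$ and $i'\kn i$, and an agent $k$ with $i,i'\preceq k$.
\end{enumerate}
If neither holds, the instances of \ax{CERT} of depth at most $|\BA|$ suffice.
\end{theorem}

\begin{proof}
Suppose that neither holds. In a reduced certificate for $\dn k$, consider a chain of directly nested transfers for $i_1,i_2,\dots$, starting with an outermost one. Put $S_r=(\dn k)/i_1\cdots i_r$. These sets are nonempty and decrease with $r$. We show that they decrease strictly for $r\ge1$, so that the chain has length at most $|\BA|$.

Otherwise let $S=S_r=S_{r+1}$, $i=i_r$ and $i'=i_{r+1}$. Then $i\ne i'$, $S/i=S/i'=S$, and $S\notin\{\dn i,\dn i'\}$. A maximal element $j$ of $S=S/i$ lies below some $j'\in S$ with $i\kn j'$. So $j\approx j'$ and $i\kn j$. Likewise $i'\kn j$. Since (a) fails, $j\approx i$ or $j\approx i'$. It follows that $S=\dn i\cup\dn i'$, with $i,i'$ incomparable and both maximal in $S$. Then (b) holds, a contradiction. Proposition \ref{prop:reduced} and Theorem \ref{thm:main} now give axioms of bounded depth, since the axioms of $\Ax_m$ are substitution instances of valid formulas of depth at most $2$.

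Conversely, suppose that (a) or (b) holds. Given $m$, take $n>2m$ and worlds $w_0,\dots,w_n$. Let $\{w_r,w_{r+1}\}$ be an $i'$-cell for even $r$ and an $i$-cell for odd $r$, and let all other cells be singletons. Choose distinct variables $c,d,e$. At every world put the atoms saying that $i$ and $i'$ know the values of $c$ and $d$. Add the following labels, and close under \ax{PROJ} and \ax{TRAN} for all agents.
\begin{itemize}
\item In case (a): $\Kf_j(c,d)$ at $w_0$; $\Kv_j(c)$ and $\Kv_j(d)$ at $w_n$; and $\Kf_a(c,d)$ everywhere for each $a\in\{i,i'\}$ with $j\preceq a$.
\item In case (b): $\Kf_i(c,e)$ and $\Kv_i(e)$ at $w_0$; $\Kv_k(c)$ and $\Kv_k(d)$ at $w_n$; and $\Kf_{i'}(e,d)$ everywhere.
\end{itemize}
Both labellings give premodels. Neither is coherent. In case (a), transfers carry a certificate for $(\dn j,\{c\},d)$ from $w_0$ to $w_n$, where $\Kf_j(c,d)$ is false. In case (b), the family of sets $S$ containing $i$ and $i'$ is closed under $/i$ and $/i'$. By induction on $r$, every such $S$ has a certificate for $(S,\{c\},d)$ true at $w_r$. Taking $S=\dn k$ refutes \ax{CERT} at $w_n$.

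However, deleting either endpoint leaves a coherent premodel. To see this, note that if a certificate for $(\dn a,C,x)$ is true somewhere, then $x$ follows from $C$ by chaining dependencies that agents $\preceq a$ hold somewhere. Moreover, \ax{CERT} need only be checked for agents who know some value.
\begin{itemize}
\item In case (a), all dependencies follow from $c\to d$, and only agents $\succeq j$ hold nontrivial ones. Each $a\in\{i,i'\}$ either holds $c\to d$ everywhere or has no such agent below her. If $w_n$ is deleted, $j$ knows no value. If $w_0$ is deleted, no agent $\preceq j$ holds a nontrivial dependency.
\item In case (b), delete $w_n$. Then only $i$ and $i'$ know values. Agent $i'$ can use only $e\to d$, which she holds everywhere. Agent $i$ can use only $c\to e$, which she holds at the one world where she knows $e$. If instead $w_0$ is deleted, only $e\to d$ remains, and nobody knows $e$.
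\end{itemize}

Every world has distance greater than $m$ from one of the endpoints. So a valid formula of depth at most $m$, being provable by Theorem \ref{thm:main}, is true at every world of the whole premodel under every valuation of the letters. The three rules preserve this property, but an instance of \ax{CERT} lacks it. Hence the validities of depth at most $m$ do not generate all validities.
\end{proof}

\section{Size of the Value Domain}\label{sec:values}

Ding's multiagent theorem reserves two values for each variable. We show that a single spare value is enough in total. The construction takes place within one cell.

\begin{proposition}\label{prop:cell}
Let $\BQ$ be finite, $|\BG|>|\BQ|$, and $v:\BQ\to\BG$ injective. Let $\cl$ be a closure operator on $\BQ$ and $N$ a closed set. There are an injective $v':\BQ\to\BG$ that agrees with $v$ exactly on $N$, and a clone $F$, such that for all $C$ and $d$,
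\[
d\in\cl(C)\quad\Leftrightarrow\quad\text{some }f\in F\text{ has }f(v(C))=v(d)\text{ and }f(v'(C))=v'(d).
\]
\end{proposition}

\begin{proof}
Choose $*\in\BG\setminus v(\BQ)$, and list $\BQ\setminus N$ as $a_1,\dots,a_m$. Let $v'$ agree with $v$ on $N$, and put $v'(a_r)=v(a_{r+1})$ for $r<m$. Put $v'(a_m)=*$ if $m\in\{1,2\}$, and $v'(a_m)=v(a_1)$ if $m\ge3$.

For $e\in\cl(D)$, let $g_{D,e}$ send $v(D)$ to $v(e)$ and $v'(D)$ to $v'(e)$. This is consistent because $N$ is closed. On other tuples, let it return its first argument if $m\le2$, and $*$ if $m\ge3$. Let $F$ be the clone generated by these operations. The direction from left to right is then clear. For the converse, let $Y=\cl(C)$.

Suppose that $m\ge3$. Then $v'=s\circ v$ for an $m$-cycle $s$, and $s^2$ has the same fixed points as $s$. Let $R$ consist of the pairs $(v(c),v'(c))$ with $c\in Y$ and all pairs containing $*$. Suppose that $g_{D,e}$, applied to members of $R$, gives a pair without $*$. Then the arguments come from a tuple $\bar c$ of members of $Y$, and both $v(\bar c)$ and $sv(\bar c)$ lie in $\{v(D),sv(D)\}$. If $v(\bar c)\ne v(D)$, then $v(\bar c)=sv(D)$ and $sv(\bar c)=v(D)$. So $s^2$ fixes $v(D)$ while $s$ does not, which is impossible. Hence $\bar c$ enumerates $D$, so $e\in Y$ and the result is in $R$. Thus $F$ preserves $R$, and the right-hand side implies $d\in Y$.

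Suppose that $m\le2$. Put
\[
Z=\begin{cases}
v(Y)&\text{if $m=2$, $a_1\in Y$ and $a_2\notin Y$},\\
v'(Y)&\text{if $m=2$, $a_1\notin Y$ and $a_2\in Y$},\\
v(Y)\cup v'(Y)&\text{otherwise.}
\end{cases}
\]
The preimages of $Z$ under $v$ and $v'$ are $Y$ and $Y\cap N$ in the first case, $Y\cap N$ and $Y$ in the second, and both $Y$ in the third. Since both preimages are closed, every $g_{D,e}$ preserves $Z$. Since one of them is $Y$, the right-hand side again implies $d\in Y$.
\end{proof}

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item $\Ax_m$ axiomatizes the independent pattern over $\BG$ if and only if $|\BG|\ge|\BQ|+1$.
\item If $\kn$ is not the identity and $|\BQ|\ge2$, then $\Ax_\Pi$ axiomatizes $\Pi$ over $\BG$ if and only if $|\BG|\ge|\BQ|+\aleph_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives sufficiency, except in the first part with $\BQ$ finite. In that case, take the tree of Proposition \ref{prop:unravel} and give its root an injective valuation. Suppose that the parent in an $i$-cell $E$ has received $v$. Apply Proposition \ref{prop:cell} to $v$, the closure operator described by the $\Kf_i$ labels of $E$, and the set $N_E$, which is closed by \ax{VF}. Give $v'$ to all children in $E$, and let $\BF_i$ be $F$ on $E$. In the resulting model every atom, and hence every formula, has the same truth value as in the tree.

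For necessity, fix an agent $j$ and let
\[
\Delta=\{\Kv_j(c)\mid c\in\BQ\}\cup\{\lnot\Kf_j(c,c')\mid c\ne c'\}.
\]
This set holds in a one-world model with an injective valuation and only projections, so it is consistent for every pattern. It forces the valuation to be injective, since every clone contains the identity. So $|\BG|\ge|\BQ|$ is always necessary.

For the first part with $\BQ$ finite, take $i\ne j$ and $d\in\BQ$, and consider
\[
\Kv_i(\BQ\setminus\{d\})\land\lnot\Kv_i(d)\land K_i\textstyle\bigwedge\Delta.
\]
It holds in a model with only projections and with two worlds, which $j$ distinguishes and $i$ does not, whose valuations are injective and differ exactly at $d$. Every model of it contains two such valuations, and so has at least $|\BQ|+1$ values.

For the second part, it remains to exclude finite $\BG$. Take $i\ne j$ with $i\kn j$, and distinct variables $c,d$. Define, together with the formulas in which $c$ and $d$ are exchanged,
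\begin{align*}
\theta_0(c,d)&=\Kv_j(\{c,d\})\land\Kf_j(d,c)\land\lnot\Kf_j(c,d),\\
\theta_{n+1}(c,d)&=\theta_0(c,d)\land\hK_j\big(\Kv_i(d)\land\hK_i\theta_n(d,c)\big).
\end{align*}
The clone $F$ of agent $j$ is constant along $\sim_i$ and $\sim_j$. If $\theta_0(c,d)$ holds at $w$, then $\Sg_F(\{V(w,c)\})\subsetneq\Sg_F(\{V(w,d)\})$. So $\theta_n(c,d)$ forces a strictly increasing chain of $n+2$ sets of this form, and hence $n+2$ values.

Each $\theta_n(c,d)$ is nevertheless satisfiable, and so consistent. Use the values $\mathbb N$, and give all agents the clone of operations of positive arity with $f(\bar z)\le\max\bar z$. For $r\in\mathbb N$, take $j$-cells $\{u_r,u'_r\}$ and $i$-cells $\{u'_r,u_{r+1}\}$, all other cells being singletons. At $u_r$ and $u'_r$, let $(c,d)$ have the values $(r,r+1)$ for even $r$ and $(r+1,r)$ for odd $r$. Then every $\theta_n(c,d)$ holds at $u_0$.
\end{proof}

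\begin{remark}
Ding also asks whether the doubly exponential number of values in his single-agent theorem for a \emph{fixed} function domain can be reduced. It remains doubly exponential for every function domain that makes his base system complete. Let $|\BQ|=n$. For each closure operator on $\BQ$, it is consistent that the agent knows all values and that $\Kf$ describes exactly this operator. With a fixed function domain, the $n$ values then determine the operator. There are at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ closure operators: take as closed sets $\BQ$, all sets of size below $\lfloor n/2\rfloor$, and any family of sets of size $\lfloor n/2\rfloor$. Hence $\log_2|\BG|\ge\frac1n\binom{n}{\lfloor n/2\rfloor}$.
\end{remark}

\section{Finite Models and Complexity}\label{sec:complexity}

In this section $\BA$ is finite and $\BQ$ is countably infinite. By Theorem \ref{thm:main}, satisfiability is then the same as satisfiability over any given infinite $\BG$.

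Proposition \ref{prop:two} needs only two worlds of a cell, so it is also useful on finite trees. Let $\phi$ have length $\ell$ and depth $m$. We apply Section \ref{sec:complete} to the language with only the variables of $\phi$; all other variables can be given the value $*$.

\begin{definition}[Sketch]
A \emph{sketch} for $\phi$ is a tree premodel with a root at which $\phi$ is true, such that:
\begin{itemize}
\item the labels contain only atoms of $\phi$ and atoms $\Kv_i(c)$ with $c$ occurring in $\phi$;
\item every world is within distance $m+1$ of the root, and every cell has at most $\ell+2$ worlds;
\item every cell containing a world within distance $m$ of the root has at least two worlds.
\end{itemize}
A sketch $\T$ is \emph{good} if, whenever $u\ne u'$ lie in a $j$-cell and $\Kf_j(C,d)$ occurs in $\phi$ but not in $L(u)$, no member of $\BF_j(u)$ fits $(C,d)$ at both $u$ and $u'$ in $\M(\T)$.
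\end{definition}

\begin{proposition}\label{prop:sketch}
A formula $\phi$ is satisfiable if and only if it has a good sketch. In that case it has a $\Pi$-model with $2^{O(\ell\log\ell)}$ worlds and values.
\end{proposition}

\begin{proof}
Let $\T$ be a good sketch. By Proposition \ref{prop:easy} and goodness, the atoms of $\phi$ have the same truth values in $\T$ and $\M(\T)$ at all worlds within distance $m$ of the root. So $\M(\T)$ satisfies $\phi$. The size bound holds because the height is at most $m+1$ and each world has at most $|\BA|(\ell+1)$ children.

Conversely, label each world of a $\Pi$-model of $\phi$ with its true atoms. This gives a coherent premodel. Unravel it as in Proposition \ref{prop:unravel}, but choose witnesses only for subformulas $K_i\psi$ of $\phi$, and give children only to nodes within distance $m$ of the root. Make the missing cells singletons. By induction, a subformula of depth $r$ has the same truth value at $t$ and at $h(t)$ whenever $t$ is within distance $m-r$ of the root.

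The finite tree is coherent. Indeed, $h$ preserves labels and relations, and certificates are built from atoms and $\top$ by $\land$ and $\hK_i$. So a certificate true at $t$ is true at $h(t)$, and \ax{CERT} at $h(t)$ yields \ax{CERT} at $t$. Thus Proposition \ref{prop:two} applies. Finally, delete the letters and $\Kf$ atoms that do not occur in $\phi$. This preserves \ax{VF} and all values, and only removes generators. The result is a good sketch.
\end{proof}

\begin{proposition}\label{prop:upper}
Satisfiability is in NEXPTIME. If $\kn$ is the identity, it is in PSPACE.
\end{proposition}

\begin{proof}
Each condition in the definition of goodness asks whether $(V(u,d),V(u',d))$ is generated from the pairs $(V(u,c),V(u',c))$, $c\in C$, by $H_{\dn j}(u)$ acting coordinatewise. An argument containing $*$ gives a result containing $*$, so such pairs can be ignored. What remains is one Horn rule for each $g_{E',D,e}\in H_{\dn j}(u)$ and each $s,s'\in E'$: from the pairs $(V(s,c),V(s',c))$, $c\in D$, infer $(V(s,e),V(s',e))$. So goodness is decidable in time polynomial in the size of the sketch and $\ell$. Guessing a sketch gives the first bound.

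Let $\kn$ be the identity. Then $S/i$ is $\dn i$ if $i\in S$, and is empty otherwise. Consecutive cells on a path have different agents, and $\preceq$ is antisymmetric. So the word of a path to a visible cell is strictly decreasing and has length at most $|\BA|$. The Horn rules used at $u$ therefore involve only worlds within distance $|\BA|$ of $u$. Equality of their values is determined by the paths between them, which stay within this distance.

Guess with each world its label and the truth values of the subformulas of $\phi$. All requirements on a good sketch can then be checked in neighbourhoods of radius $|\BA|$, given the distance to the root. Traverse the tree depth first, keeping in memory the current branch and the descendants of its worlds at most $|\BA|$ levels down. On entering a world, guess the next level below it, and erase that level on leaving. The stored part includes the neighbourhood of the current world, and has polynomial size since $\BA$ is fixed. Savitch's theorem gives the second bound.
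\end{proof}

For the lower bound, we store an exponentially long table in a function domain that two agents know. We use \emph{oracle-3-satisfiability}, which is NEXPTIME-complete \cite{BFL}. An instance is a Boolean formula $B(z,b_1,b_2,b_3,t_1,t_2,t_3)$, where $z$ is a block of $r$ bits, each $b_l$ is a block of $s\ge1$ bits, and each $t_l$ is one bit. The question is whether some $O:\{0,1\}^s\to\{0,1\}$ makes $B(z,b_1,b_2,b_3,O(b_1),O(b_2),O(b_3))$ true for all $z,b_1,b_2,b_3$.

\begin{proposition}\label{prop:lower}
If $\kn$ is not the identity, satisfiability is NEXPTIME-hard.
\end{proposition}

\begin{proof}
Take $i\ne j$ with $i\kn j$, and let $n=r+3s$. Represent the bits of $z,b_1,b_2,b_3$ by letters $p_1,\dots,p_n$, and write $p_{l,k}$ for the letter that represents bit $k$ of $b_l$. Use further letters $q_0,\dots,q_n$ and the sets of variables
\[
X=\{x_k^0,x_k^1\mid 1\le k\le s\}\cup\{d\},\qquad Y_l=\{y_{l,k}\mid1\le k\le s\}\quad(l=1,2,3).
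\]
Let $a_1,\dots,a_n$ alternate between $i$ and $j$, with $a_n=i$. Write $\Box_h$ for $K_{a_1}\cdots K_{a_h}$, and $y\equiv x$ for $\Kf_j(y,x)\land\Kf_j(x,y)$.

Let $\phi$ be the conjunction of $q_0$ and the following formulas. First we force a binary tree in the manner of \cite{Ladner,HM}, keeping the values of $X$ fixed. For $0\le h<n$ and $a=a_{h+1}$, take
\[
\Box_h\Big(q_h\to\Kv_a(X)\land\hK_a(q_{h+1}\land p_{h+1})\land\hK_a(q_{h+1}\land\lnot p_{h+1})\land\bigwedge_{k\le h}(K_ap_k\lor K_a\lnot p_k)\Big).
\]
Next take $\Box_n(q_n\to\lambda)$, where $\lambda$ is the conjunction of
\begin{gather*}
\Kv_j(Y_1\cup Y_2\cup Y_3\cup\{d\}),\qquad
\bigwedge_{l,k}\big((p_{l,k}\to y_{l,k}\equiv x_k^1)\land(\lnot p_{l,k}\to y_{l,k}\equiv x_k^0)\big),\\
B\big(p_1,\dots,p_n,\Kf_j(Y_1,d),\Kf_j(Y_2,d),\Kf_j(Y_3,d)\big).
\end{gather*}
The formula $\phi$ is computable in polynomial time. For $b\in\{0,1\}^s$, let $X_b=\{x_k^{b(k)}\mid 1\le k\le s\}$.

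Suppose that $\phi$ holds at $w$ in a $\Pi$-model. Let $F=\BF_j(w)$, and put $O(b)=1$ if and only if $V(w,d)\in\Sg_F(V(w,X_b))$. For each choice of $z,b_1,b_2,b_3$, the tree formulas give a path from $w$ to a world $u$ that carries these bits and satisfies $\lambda$. Neither $\BF_j$ nor the values of $X$ change along this path. The second conjunct of $\lambda$ gives $\Sg_F(V(u,Y_l))=\Sg_F(V(w,X_{b_l}))$. By the first conjunct, $\Kf_j(Y_l,d)$ therefore holds at $u$ exactly when $O(b_l)=1$. By the third, $O$ is a solution.

Conversely, let $O$ be a solution. Take the full binary tree of height $n$. A node at level $h$ forms an $a_{h+1}$-cell with its two children, and all other cells are singletons. In particular, the $j$-cells of the leaves are singletons. Let $q_h$ mark level $h$, and let $p_1,\dots,p_h$ record the address of a node at that level. Each variable in $X$ has itself as its value everywhere. At a leaf, $y_{l,k}$ has the value $x_k^{b_l(k)}$. The remaining values are arbitrary members of $X$.

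For each $b$ with $O(b)=1$, let $g_b$ send the tuple $X_b$ to $d$, and every other $s$-tuple to its first entry. Give all agents, at all worlds, the clone $F$ generated by these operations. This is a $\Pi$-model. If $O(b)=0$, then the set $X_b$ is closed under every $g_{b'}$. Hence $d\in\Sg_F(X_b)$ if and only if $O(b)=1$. So $\lambda$ holds at every leaf, and $\phi$ holds at the root.
\end{proof}

Every S5 model becomes a $\Pi$-model when we add constant values and the clone of projections. Satisfiability is thus at least as hard as for two-agent S5, which is PSPACE-complete \cite{HM}. With the last three propositions, we conclude:

\begin{theorem}\label{thm:complexity}
Let $\BA$ be finite and $\BQ$ countably infinite. For every pattern $\Pi$, each satisfiable formula has a $\Pi$-model with finitely many worlds and values. Satisfiability is PSPACE-complete if $\kn$ is the identity, and NEXPTIME-complete otherwise.
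\end{theorem}

\section{Discussion and Future Work}

Table \ref{tab} collects the results for the three patterns that motivated this paper.

\begin{table}[ht]
\centering
\caption{Three patterns, for finite $\BA$ and $|\BQ|\ge3$. The last row assumes that $\BQ$ is countably infinite.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
&Independent&Public&Shared\\
\midrule
Axioms added to $\Ax_m$&none \cite{Ding}&\ax{CERT}&\ax{CHAIN}\\
Axioms of bounded depth&yes&iff $|\BA|=2$&yes\\
Least sufficient $|\BG|$&$|\BQ|+1$&$|\BQ|+\aleph_0$&$|\BQ|+\aleph_0$\\
Satisfiability is complete for&PSPACE&NEXPTIME&NEXPTIME\\
\bottomrule
\end{tabular}
\end{table}

The two classifications draw different lines. The shared pattern needs only interaction axioms of depth $0$, yet it is as hard to decide as the public pattern. The hardness comes from a function domain staying fixed along arbitrarily long alternating paths. Deep axioms are needed only when the agents along such a path cannot record the resulting dependencies in their own $\Kf$ atoms.

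Some questions remain. Theorem \ref{thm:values} does not determine the number of values needed when $\BQ$ is finite, $\kn$ is the identity and $\preceq$ is nontrivial. Our finite models depend on cutting a tree at the depth of the formula, so the addition of common knowledge calls for a different argument. Finally, a pattern is fixed throughout a model. Ding suggests an operator for knowledge of another agent's function domain, which would let $\kn$ vary from world to world. It would be interesting to know whether certificates can be adapted to that setting.

\end{document}
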